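\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ess}{\mathrm{ess}_\infty}
\newcommand{\Klq}{K_{\mathrm{lq}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Aol}{\mathcal{A}_{\mathrm{ol}}}
\newcommand{\Alq}{\mathcal{A}_{\mathrm{lq}}}

\title{An Elementary Proof that Exploration Acts as Feedback\\ in Infinite-Sample Linear Quadratic MPPI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of a theorem of Ito, Honda, and Wasa on model predictive path integral (MPPI) control. The setting is an unconstrained linear quadratic (LQ) problem with the Riccati terminal weight, a shifted warm start, a fixed temperature, and infinitely many samples. The theorem gives the limits of the closed loop as the sampling covariance is scaled to zero and to infinity. For an exponentially unstable plant, it concludes that the loop is unstable at all sufficiently small scales and exponentially stable at all sufficiently large ones. The original proof relies on the Riccati recursion, a diagonalization, and the continuity of the spectral radius. We prove the full statement without any of the three: one determinant shows the instability, and the norm of one matrix power shows the stability. In the same setting, we also give short proofs of their bound on the effective sample size and of their LQ theorem on Stabilizing Subspace MPPI.
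\end{abstract}

\section{Introduction}
\label{sec:intro}

How much theory does it take to see that a sampling controller must explore in order to stabilize? Model predictive path integral (MPPI) control \citep{WDG+18} averages random control sequences, giving more weight to the cheaper ones. With a warm start, the next samples are centered at a shifted copy of this average. The spread of the samples therefore limits how quickly the controller can revise an old plan.

\citet{IHW26} made this precise for unconstrained linear quadratic (LQ) problems with the Riccati terminal weight and infinitely many samples. Fix the temperature and the shape of the covariance, and vary its scale. Their main theorem states that the plant runs in open loop in the limit of small scale and under the LQ regulator in the limit of large scale. If the plant has a pole outside the unit circle, the closed loop is unstable near the first limit and stable near the second. Their argument is short, but it calls on dynamic programming, the spectral theorem, and the continuity of the spectral radius. \emph{Does the theorem need any of these?}

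We show that it does not. The two limits are part of the statement, so we keep the original outline of computing them first and then passing to nearby scales. What changes is that each appeal to a general theorem becomes a calculation of a few lines.

Our first contribution is this proof, under the original assumptions and with the full conclusion (Theorem~\ref{thm:main}). The point is that we never need the value of the closed-loop spectral radius, only the side of one on which it lies. At each end, a single strict inequality in the matrix entries decides the side, and that inequality visibly holds at the limit.

Our second contribution concerns the two companion LQ results of \citet{IHW26}. We obtain their bound on the effective sample size (ESS) by comparing two quadratic functions pointwise, which avoids evaluating the exponents of the Gaussian integrals (Proposition~\ref{prop:ess}). The same arguments then give their LQ theorem on Stabilizing Subspace MPPI (Theorem~\ref{thm:ss}). All three statements are theirs, and we do not treat their nonlinear extension.

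\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|v\|_X^2:=v^\top Xv$. The spectral radius is $\rho(\cdot)$, and a matrix with $\rho<1$ is called Schur. The symbols $\succ0$ and $\succeq0$ mark symmetric positive definite and semidefinite matrices. The Gaussian density with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\,\cdot\,;\mu,\Sigma)$.

\section{Related Work}
\label{sec:related}

The closest work is \citet{IHW26}, whose Theorem~2, Proposition~3, and Theorem~4 we reprove. \citet[Lemma~2]{Yan26} extends the instability at small covariance to any bounded family of linear warm starts. That proof already takes the small-covariance limit without diagonalizing, as we do. Both papers pass from the limit to the closed loop through the continuity of the spectral radius, which our proof does not use.

For a quadratic cost, the effect of a single infinite-sample update was analyzed by \citet{YPH+24}. \citet{YK26} use the Gaussian form of this update to prove practical stability at low temperature. Closed forms for the ESS of Gaussian importance sampling appear in \citet{APSAS17}. We derive the little that we need of these formulas.

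Our tools are classical. Locating an eigenvalue near a point where the characteristic polynomial is small is the opening step of the Ostrowski--Elsner perturbation bounds \citep{Elsner85}. We need only this step, at one point, and none of the bounds. Writing the LQ cost as a sum of squares is also standard \citep{Astrom70}, as is testing stability by the norm of a power. Beyond basic linear algebra and Gaussian integration, the main proof imports one fact: the powers of a Schur matrix tend to zero \citep[Theorem~5.6.12]{HJ13}. The original proof needs this fact too, to turn $\rho<1$ into exponential stability.

\section{Preliminary}
\label{sec:prelim}

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and fix a horizon $T\ge1$. A control sequence $U=(u_0,\dots,u_{T-1})\in\R^d$, with $d:=mT$, has the cost
\begin{equation}
J(x,U):=\sum_{\tau=0}^{T-1}\big(\|x_\tau\|_Q^2+\|u_\tau\|_R^2\big)+\|x_T\|_P^2,
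\qquad x_0=x,\quad x_{\tau+1}=Ax_\tau+Bu_\tau.
\label{eq:cost}
\end{equation}
Throughout, $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $P\succeq0$ is the stabilizing solution of the Riccati equation
\begin{equation}
P=Q+A^\top PA-\Klq^\top G\Klq,\qquad G:=R+B^\top PB,\qquad \Klq:=G^{-1}B^\top PA.
\label{eq:dare}
\end{equation}
Here ``stabilizing'' means that $A-B\Klq$ is Schur.

The cost is a quadratic form in $(x,U)$, which we write as $U^\top MU+2U^\top Nx+J(x,0)$ with $M$ symmetric. The curvature $M$ is positive definite because $J(0,U)\ge\sum_\tau\|u_\tau\|_R^2$. Hence $J(x,\cdot)$ has the unique minimizer $U^\star(x)=-Fx$, where $F:=M^{-1}N$.

\paragraph{MPPI.}
Fix a temperature $\lambda>0$ and a covariance $\Sigma\succ0$. At time $t$, the controller knows the state $x_t$ and a stored sequence $\mu_{t|t-1}\in\R^d$. It samples from $p:=\mathcal N(\,\cdot\,;\mu_{t|t-1},\Sigma)$ and assigns the weight $w(U):=e^{-J(x_t,U)/\lambda}$. MPPI with infinitely many samples outputs
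\begin{equation}
\mu_{t|t}:=\E_p[w(U)U]\,/\,\E_p[w(U)].
\label{eq:mean}
\end{equation}

\paragraph{Warm start and sample efficiency.}
Define the matrices $E_0$ and $S$ by $E_0U:=u_0$ and $SU:=(u_1,\dots,u_{T-1},0)$, so that $S$ is nilpotent. The loop is closed by
\begin{equation}
x_{t+1}=Ax_t+BE_0\mu_{t|t},\qquad \mu_{t+1|t}=S\mu_{t|t}.
\label{eq:loop}
\end{equation}
The asymptotic normalized ESS is $\ess:=\E_p[w]^2/\E_p[w^2]$.

\section{Stability and Sample Efficiency by Elementary Inequalities}
\label{sec:analysis}

We begin by writing~\eqref{eq:loop} as a linear system. The product $wp$ is proportional to $e^{-q_1}$, where
\begin{equation}
q_j(U):=\frac{j}{\lambda}J(x_t,U)+\frac12\|U-\mu_{t|t-1}\|_{\Sigma^{-1}}^2,\qquad j=1,2.
\label{eq:q}
\end{equation}
Since $q_1$ is a strictly convex quadratic, the mean~\eqref{eq:mean} is its minimizer. The condition $\Sigma\nabla q_1=0$ reads
\begin{equation}
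\mu_{t|t}-\mu_{t|t-1}+C\big(\mu_{t|t}-U^\star(x_t)\big)=0,\qquad C:=\frac2\lambda\Sigma M.
\label{eq:stationary}
\end{equation}
Both $C$ and $I+C=\Sigma(\Sigma^{-1}+2M/\lambda)$ are products of invertible matrices. With $\Gamma:=(I+C)^{-1}$, we get $\mu_{t|t}=\Gamma\mu_{t|t-1}-(I-\Gamma)Fx_t$. The pair $\xi_t:=(x_t,\mu_{t|t-1})$ therefore obeys
\begin{equation}
\xi_{t+1}=\calA(\Sigma)\xi_t,\qquad
\calA(\Sigma):=\begin{bmatrix}A-BE_0(I-\Gamma)F&BE_0\Gamma\\-S(I-\Gamma)F&S\Gamma\end{bmatrix}.
\label{eq:Acl}
\end{equation}
This system is exponentially stable if $\|\calA(\Sigma)^t\|\le c\beta^t$ for some $c\ge1$, some $\beta\in(0,1)$, and all $t\ge0$. An eigenvalue of modulus greater than one makes it unstable, since the real or imaginary part of an eigenvector then starts an unbounded trajectory.

\begin{theorem}[Theorem~2 of \citealp{IHW26}]
\label{thm:main}
In the setting of Section~\ref{sec:prelim}, fix $\lambda>0$ and $\Sigma_0\succ0$, and let $\Sigma=\eta\Sigma_0$ with $\eta>0$.
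\begin{enumerate}
\item[(a)] As $\eta\to0$ and as $\eta\to\infty$, the matrix $\calA(\eta\Sigma_0)$ converges respectively to
\begin{equation}
\Aol:=\begin{bmatrix}A&BE_0\\0&S\end{bmatrix}
\qquad\text{and}\qquad
\Alq:=\begin{bmatrix}A-B\Klq&0\\-SF&0\end{bmatrix}.
\label{eq:limits}
\end{equation}
The eigenvalues of $\Aol$ are those of $A$ and $d$ zeros. The eigenvalues of $\Alq$ are those of $A-B\Klq$ and $d$ zeros.
\item[(b)] Suppose that $\rho(A)>1$. For some $0<\eta_1\le\eta_2$, the system~\eqref{eq:Acl} has $\rho(\calA(\eta\Sigma_0))>1$, and so is unstable, whenever $\eta<\eta_1$, and it is exponentially stable whenever $\eta>\eta_2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
(a) The limits of $\Gamma$ can be read from $\Gamma=(I+C)^{-1}$ and $I-\Gamma=(I+C^{-1})^{-1}$, and a telescoping sum gives $E_0F=\Klq$. (b) Take an eigenvalue $a$ of $A$ with $|a|>1$ and a large integer $k$, and consider the inequalities
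\[
|\det(aI-\calA)|<(|a|-1)^{n+d}\qquad\text{and}\qquad\|\calA^k\|<\tfrac12.
\]
The first holds at $\Aol$ and forces instability. The second holds at $\Alq$ and forces stability. Being strict, both persist nearby. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

The proof uses the scaling only through $C\to0$ and $C^{-1}\to0$, so the shape need not stay fixed. If $\rho(A)>1$, there is $\varepsilon>0$ such that the loop is unstable whenever $\|C\|<\varepsilon$ and exponentially stable whenever $\|C^{-1}\|<\varepsilon$.

The determinant also recovers Lemma~2 of \citet{Yan26}. If $S$ is replaced by any matrix $W$, then $\det(aI-\calA)$ is a polynomial in the entries of $\Gamma$ and $W$ that vanishes at $\Gamma=I$. It therefore tends to zero uniformly over any bounded set of $W$ as $\eta\to0$, and one $\eta_1$ serves the whole set.

We turn to the price of exploration in samples. The eigenvalues $s_1,\dots,s_d$ of $C$ are positive, since $C$ is similar to $(2/\lambda)\Sigma^{1/2}M\Sigma^{1/2}$. The gain $I-\Gamma$ has the eigenvalues $\kappa_i:=s_i/(1+s_i)$.

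\begin{proposition}[Proposition~3 of \citealp{IHW26}]
\label{prop:ess}
In the setting of Section~\ref{sec:prelim}, at every $\xi_t$,
\begin{equation}
\ess\le\prod_{i=1}^d(1-\kappa_i^2)^{1/2}.
\label{eq:essbound}
\end{equation}
The two sides agree exactly when $\mu_{t|t-1}=U^\star(x_t)$.
\end{proposition}

\begin{proof}[Proof sketch]
The left side divided by the right side is $\exp(\min q_2-2\min q_1)$, and $q_2\le2q_1$ pointwise by~\eqref{eq:q}. Neither minimum has to be computed (Appendix~\ref{app:ess}).
\end{proof}

\section{Application to Stabilizing Subspace MPPI}
\label{sec:ss}

Stabilizing Subspace MPPI (SS-MPPI) \citep{IHW26} samples only some coordinates of the control sequence. Let $[V_h\ V_s]$ be an orthogonal $d\times d$ matrix in which $V_s$ has $d_s$ columns, and let $\Sigma_s\succ0$ be of size $d_s$. The controller stores $m_{t|t-1}\in\R^{d_s}$ and computes the mean $U_{t|t}$ of the density proportional to
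\begin{equation}
e^{-J(x_t,U)/\lambda}\,\mathcal N(V_s^\top U;m_{t|t-1},\Sigma_s).
\label{eq:ssdensity}
\end{equation}
It then applies $E_0U_{t|t}$ and stores $m_{t+1|t}=V_s^\top SU_{t|t}$. Its ESS is formed from the prior $\mathcal N(z;m_{t|t-1},\Sigma_s)$ and the weight $\bar w(z):=e^{-\bar J(x_t,z)/\lambda}$, where $\bar J(x,z):=\min\{J(x,U):V_s^\top U=z\}$. We put
\begin{gather*}
M_h:=V_h^\top MV_h,\qquad L_h:=V_hM_h^{-1}V_h^\top N,\qquad T_s:=V_s-V_hM_h^{-1}V_h^\top MV_s,\\
\bar M:=T_s^\top MT_s,\qquad \Gamma_s:=\Big(I+\frac2\lambda\Sigma_s\bar M\Big)^{-1},\qquad L:=L_h+T_s(I-\Gamma_s)V_s^\top F.
\end{gather*}
The matrix $\bar M$ is the Schur complement of $M_h$ in $[V_h\ V_s]^\top M[V_h\ V_s]$. It is positive definite because $V_s^\top T_s=I$.

\begin{theorem}[Theorem~4 of \citealp{IHW26}]
\label{thm:ss}
Apply SS-MPPI with infinitely many samples and a fixed $\lambda>0$ to the LQ problem of Section~\ref{sec:prelim}, and let $\zeta_t:=(x_t,m_{t|t-1})$.
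\begin{enumerate}
\item[(a)] We have $\zeta_{t+1}=\calA_s(\Sigma_s)\zeta_t$, and $\calA_s(\Sigma_s)\to\calA_0$ as $\Sigma_s\to0$, where
\[
\calA_s(\Sigma_s):=\begin{bmatrix}A-BE_0L&BE_0T_s\Gamma_s\\-V_s^\top SL&V_s^\top ST_s\Gamma_s\end{bmatrix},\qquad
\calA_0:=\begin{bmatrix}A-BE_0L_h&BE_0T_s\\-V_s^\top SL_h&V_s^\top ST_s\end{bmatrix}.
\]
When $\calA_0$ is Schur, so is $\calA_s(\Sigma_s)$ for all $\Sigma_s\succ0$ of sufficiently small norm.
\item[(b)] The ESS obeys~\eqref{eq:essbound} with the product taken over the $d_s$ eigenvalues of $I-\Gamma_s$, and it attains this bound exactly when $m_{t|t-1}=V_s^\top U^\star(x_t)$. For each fixed $\zeta_t$, it converges to one as $\Sigma_s\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ss}. As in the original, completing a square reduces the problem to the sampled coordinates. The stability then follows from the norm of one power, and the limit of the ESS follows from the continuity of the weight, with no estimate of an exponent.

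\section{Conclusion}
\label{sec:conclusion}

For LQ problems with the Riccati terminal weight and infinitely many samples, the exploration theorem of \citet{IHW26} follows from a telescoping sum, a determinant, and a matrix power. Their ESS bound follows from a pointwise comparison of two quadratics. Like the original, our proof says nothing about the scales between $\eta_1$ and $\eta_2$ or about finitely many samples.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

(a) Expanding both sides and using~\eqref{eq:dare} shows that, for all $x$ and $u$,
\[
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u+\Klq x\|_G^2.
\]
Summing over the horizon gives $J(x,U)=\|x\|_P^2+\sum_{\tau=0}^{T-1}\|u_\tau+\Klq x_\tau\|_G^2$. The inputs $u_\tau=-\Klq x_\tau$ make the sum vanish, so they form the minimizer $-Fx$. Its first input shows that $E_0F=\Klq$.

As $\eta\to0$, we have $C\to0$, so $\Gamma=(I+C)^{-1}\to I$. As $\eta\to\infty$, we have $C^{-1}\to0$, so $I-\Gamma=(I+C^{-1})^{-1}\to I$. Setting $\Gamma=I$ and $\Gamma=0$ in~\eqref{eq:Acl} gives~\eqref{eq:limits}. The eigenvalues of these block triangular matrices are those of their diagonal blocks, and $S$ is nilpotent.

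(b) Write $\calA:=\calA(\eta\Sigma_0)$, and let $z_1,\dots,z_{n+d}$ be its eigenvalues. Choose an eigenvalue $a\in\mathbb C$ of $A$ with $|a|>1$. By (a), $\det(aI-\calA)\to\det(aI-\Aol)=0$ as $\eta\to0$. Hence, for all $\eta$ below some $\eta_1>0$,
\[
\prod_{i=1}^{n+d}|a-z_i|=|\det(aI-\calA)|<(|a|-1)^{n+d}.
\]
Some factor then satisfies $|a-z_i|<|a|-1$, which gives $|z_i|>1$.

Since $\Alq$ is Schur, its powers tend to zero, and we can fix $k\ge1$ with $\|\Alq^k\|<1/2$. By (a), $\|\calA^k\|<1/2$ for all $\eta$ above some $\eta_2\ge\eta_1$. Dividing $t$ by $k$ with remainder gives $\|\calA^t\|\le c\,2^{-t/k}$, where $c:=2\max_{0\le r<k}\|\calA^r\|$. \qed

\subsection{Proof of Proposition~\ref{prop:ess}}
\label{app:ess}

The quadratic $q_j$ has the Hessian $\Sigma^{-1}(I+jC)$, so
\[
\E_p[w^j]=\det(2\pi\Sigma)^{-1/2}\int_{\R^d}e^{-q_j(U)}\,dU=\det(I+jC)^{-1/2}e^{-\min q_j}.
\]
As $\det(I+jC)=\prod_i(1+js_i)$ and $(1+2s_i)/(1+s_i)^2=1-\kappa_i^2$, it follows that
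\[
\ess=e^{\min q_2-2\min q_1}\prod_{i=1}^d(1-\kappa_i^2)^{1/2}.
\]
By~\eqref{eq:q}, $q_2(U)=2q_1(U)-\frac12\|U-\mu_{t|t-1}\|_{\Sigma^{-1}}^2$. Evaluating this at the minimizer $\mu_{t|t}$ of $q_1$ gives
\[
\min q_2-2\min q_1\le-\tfrac12\|\mu_{t|t}-\mu_{t|t-1}\|_{\Sigma^{-1}}^2\le0,
\]
which proves~\eqref{eq:essbound}. Equality forces $\mu_{t|t}=\mu_{t|t-1}$, and then~\eqref{eq:stationary} gives $\mu_{t|t-1}=U^\star(x_t)$. Conversely, if $\mu_{t|t-1}=U^\star(x_t)$, this point minimizes both terms of~\eqref{eq:q}. Then $\min q_j=jJ(x_t,U^\star(x_t))/\lambda$, and equality holds. \qed

\subsection{Proof of Theorem~\ref{thm:ss}}
\label{app:ss}

The definitions give
\[
V_s^\top L_h=0,\qquad V_s^\top T_s=I,\qquad V_h^\top ML_h=V_h^\top N,\qquad V_h^\top MT_s=0.
\]
By the first two identities, $U=-L_hx_t+T_sz+V_hy$ is an invertible affine change of variables with $z=V_s^\top U$. By the last two, the cost has no term linear in $y$:
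\[
J(x_t,U)=J(x_t,-L_hx_t+T_sz)+\|y\|_{M_h}^2.
\]
The first term on the right is therefore $\bar J(x_t,z)$. It is a quadratic function of $z$ with curvature $\bar M$, and its minimizer is the $z$-coordinate $V_s^\top U^\star(x_t)$ of the minimizer of $J(x_t,\cdot)$.

Under~\eqref{eq:ssdensity}, the variable $y$ is thus a centered Gaussian, and $z$ has a density proportional to $\bar w(z)\mathcal N(z;m_{t|t-1},\Sigma_s)$. The derivation of~\eqref{eq:stationary} and Appendix~\ref{app:ess} used only that the cost is a strictly convex quadratic function of the sampled variable. Both therefore apply to $z$.

(a) By~\eqref{eq:stationary}, the mean of $z$ is $\Gamma_sm_{t|t-1}-(I-\Gamma_s)V_s^\top Fx_t$. Hence $U_{t|t}=-Lx_t+T_s\Gamma_sm_{t|t-1}$, and inserting this into the plant and the warm start yields $\calA_s(\Sigma_s)$. As $\Sigma_s\to0$, we have $\Gamma_s\to I$ and $L\to L_h$, so $\calA_s(\Sigma_s)\to\calA_0$. If $\calA_0$ is Schur, fix $k$ with $\|\calA_0^k\|<1$. Then $\rho(\calA_s(\Sigma_s))^k\le\|\calA_s(\Sigma_s)^k\|<1$ whenever $\|\Sigma_s\|$ is small enough.

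(b) The bound and its equality case are Appendix~\ref{app:ess} applied to $z$. For fixed $\zeta_t$, the weight $\bar w$ is continuous with values in $(0,1]$, and the prior converges weakly to the point mass at $m_{t|t-1}$ as $\Sigma_s\to0$. Hence $\E[\bar w^j]\to\bar w(m_{t|t-1})^j>0$ for $j=1,2$, and the ratio $\E[\bar w]^2/\E[\bar w^2]$ tends to one. \qed

\end{document}
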